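# A Sharp Speed Threshold for the Complexity of Departure Time Equilibria in a Single Bathtub

Claude

*Autonomous unpublished manuscript*

**Abstract.** Departure time equilibria in bathtub models are computed in practice by heuristics. Ameli et al. (2021) formulated the problem as a mean field game with heterogeneous trip lengths and desired arrival times, and proved that $\varepsilon$-equilibria exist. This paper determines when that result can be strengthened, for all demands, to uniqueness or to an efficient algorithm. Fix rational scheduling parameters $\alpha>\beta>0$ and $\gamma>0$. Fix a positive, strictly decreasing, $C^2$ and efficiently computable speed function $V$ of the share of demand on the road. Let $\rho=\min\{\alpha/(\alpha-\beta),(\alpha+\gamma)/\alpha\}$. If $V(0)/V(1)\le\rho$, the equilibrium is unique, and an $\varepsilon$-equilibrium can be found in time polynomial in the input size, the horizon and $1/\varepsilon$. If $V(0)/V(1)>\rho$, the same task is PPAD-complete, and a demand can have arbitrarily many equilibrium speed profiles. Both negative results hold with a fixed horizon and exactly uniform trip lengths. The hard instances differ only in how desired arrival times are assigned to trips.

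## 1. Introduction

A departure time model is useful for planning only if its equilibrium can be computed. For a single bottleneck, a broad class of problems with heterogeneous commuters reduces to linear programming (Akamatsu et al. 2021). A single bathtub looks almost as simple, since it has no routes and all vehicles share one speed. We show that finding its equilibria can nevertheless be as hard as finding Nash equilibria of general finite games.

### 1.1. Bathtub models

A bathtub model treats an urban area as one reservoir whose speed falls as it fills. The generalized model of Jin (2020) admits any distribution of trip lengths. It tracks trips through the distance covered by a virtual vehicle that never leaves the network. Explicit departure time equilibria are known in special cases, such as identical commuters (Arnott, Kokoza and Naji 2016) and trips nested by length (Fosgerau 2015).

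### 1.2. Departure time equilibrium

Lamotte and Geroliminis (2018) studied heterogeneous trip lengths. They derived first-order conditions on the ratio of the speeds at departure and at arrival, and the two numbers that define $\rho$ come from those conditions.

The closest work to ours is that of Ameli et al. (2021). They allow a joint distribution of trip lengths and desired arrival times and prove that $\varepsilon$-equilibria exist. They compute solutions with a fixed-point heuristic, and list uniqueness and better algorithms as directions for research.

In the bottleneck model, several families of adjustment processes are known to be unstable (Iryo 2019; Bar-Gera, Boyles and Ravner 2026). Such results concern particular dynamics and leave other algorithms open.

### 1.3. Complexity of mean field games

PPAD is the complexity class for which approximate Nash equilibrium is complete (Daskalakis, Goldberg and Papadimitriou 2009; Chen, Deng and Teng 2009). Its complete problems are believed to have no polynomial-time algorithm. Yardim, Goldman and He (2024) proved PPAD-completeness for finite-state mean field games in which the rewards are part of the input. We know of no earlier hardness result for departure time equilibrium in a bathtub.

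Here the cost function, the speed function and the trip length distribution are all fixed, so a reduction controls only the desired arrival times. Our construction rests on two observations. First, commuters who arrive on time carry information backward, because a delay near their arrival makes them leave earlier. This effect is weak, since the total demand is fixed. Second, commuters who are nearly indifferent between two departure times can be arranged to amplify it by a large factor.

Section 2 defines the problem and states the theorem. Section 3 rewrites the game in distance coordinates and gives the upper bounds. Section 4 constructs the hard demand, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Definition

**Table 1. Main notation**

| Symbol | Meaning |
|---|---|
| $x,\ a,\ t_d$ | Trip length, desired arrival time, departure time |
| $V,\ P=1/V$ | Speed and pace as functions of congestion |
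| $z$ | Characteristic travel distance |
| $y,\ w=y+x$ | Values of $z$ at departure and at arrival |
| $c(z),\ p(z),\ t(z)$ | Congestion, pace and time at position $z$ |
| $M_m$ | Bound on the density of $x$ |
| $G$ | Bound on the joint density of $(t_d,x)$ |

**Assumption 1.** The parameters $\alpha>\beta>0$ and $\gamma>0$ are fixed rationals. The function $V:[0,1]\to(0,\infty)$ is fixed, strictly decreasing and $C^2$. It can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$ and the size of its argument.

A *demand* $m$ is a boundedly supported probability law of $(x,a)$, where $x\in[0,1]$ has a density bounded by $M_m$. A *schedule* $E$ is a boundedly supported law of $(t_d,x,a)$ with marginal $m$. Its characteristic travel distance is a Lipschitz solution of

$$z'(t)=V\big(E\{t_d\le t,\ z(t)<z(t_d)+x\}\big).\tag{1}$$

A trip arrives at $t_{\rm arr}=z^{-1}(z(t_d)+x)$ and costs

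$$J=\alpha(t_{\rm arr}-t_d)+\beta(a-t_{\rm arr})_++\gamma(t_{\rm arr}-a)_+.\tag{2}$$

Equation (1) has a solution whenever $(t_d,x)$ has a bounded density (Ameli et al. 2021, Proposition 2). By Proposition 1 below, it never has more than one, up to an additive constant.

**Definition 1.** A schedule, with its solution of (1), is an *$\varepsilon$-mean field equilibrium* ($\varepsilon$-MFE) if almost every trip is within $\varepsilon$ of its least cost over all departure times. An MFE is a $0$-MFE.

Ameli et al. also require a density bound $G$. We omit it because exact equilibria can be singular. Our algorithms respect such a bound, and our hardness result holds whatever $G$ is allowed. We also let $t_d$ range over $\mathbb R$. By (5) below, a sufficiently long compact interval gives the same equilibria.

**Definition 2.** The problem BATHTUB takes as input:

- integers $T\ge1$ and $1/\varepsilon\ge1$, written in unary;
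- a demand given as a list of classes, each with a rational mass, lengths uniform on a rational interval, and one rational desired time in $[-T,T]$.

The output is an $\varepsilon$-MFE. For each class, it is given as a rational mixture of uniform laws on rational rectangles in the $(t_d,x)$-plane.

**Theorem 1.** *Let Assumption 1 hold and put*

$$\rho=\min\Big\{\frac{\alpha}{\alpha-\beta},\ \frac{\alpha+\gamma}{\alpha}\Big\}.$$

*(i) If $V(0)/V(1)\le\rho$, every demand has exactly one MFE, and in it almost every trip arrives on time. BATHTUB is solvable in polynomial time, with $G=O(M_m/\varepsilon)$.*

*(ii) If $V(0)/V(1)>\rho$, BATHTUB is PPAD-complete. It remains PPAD-hard when $x$ is exactly uniform on $[0,1]$ and $T$ is a constant depending only on $V,\alpha,\beta,\gamma$.*

*(iii) If $V(0)/V(1)>\rho$, then for every $n$ there is a demand with the restrictions in (ii), and with polynomially many classes in $n$, that has at least $2^n$ MFE with distinct speed profiles.*

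Membership in PPAD means, as usual, polynomial reducibility to a problem in that class. Part (ii) is the main result. Unless all of PPAD is solvable in polynomial time, no method above the threshold can guarantee a running time polynomial in the input size and $1/\varepsilon$.

**Comment.** The Lyon experiment of Ameli et al. uses $\alpha=1$, $\beta=23/45$ and $\gamma=37/18$, so $\rho=45/22$. For these preferences, hardness begins once the speed under the entire demand is below about 49% of the free-flow speed.

## 3. The Game in Distance Coordinates

### 3.1. Dynamics of the system

We use $z$ as the independent variable, a familiar device in bathtub analysis. We allow populations of total mass at most one.

A *profile* assigns to each trip a position $y$, from a bounded set, and the trip occupies $[y,w)$ with $w=y+x$. Trips of the same type may receive different positions. Let $c(z)$ be the mass occupying $z$, and let $p(z)=P(c(z))$. The *clock* of the profile is

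$$t(z)=P(0)z-\int_z^\infty\big(p(u)-P(0)\big)\,du.\tag{3}$$

With $t_d=t(y)$, the inverse of the clock solves (1). Conversely, normalize a solution of (1) so that $z(t)=V(0)t$ for large $t$. Then $y=z(t_d)$ is a profile whose clock is $z^{-1}$. The two descriptions are therefore equivalent.

Write $J(y)$ for (2) with $t_d=t(y)$ and $t_{\rm arr}=t(y+x)$. Almost everywhere,

$$J'(y)=\begin{cases}(\alpha-\beta)\,p(y+x)-\alpha\,p(y)&\text{if the trip is early},\\ (\alpha+\gamma)\,p(y+x)-\alpha\,p(y)&\text{if the trip is late}.\end{cases}\tag{4}$$

Let $\Lambda$ be the Lipschitz constant of $P$. Since $\int c\le1$, we have $|t(z)-P(0)z|\le\Lambda$. Hence there is a constant $H$ such that, in every profile,

$$J(y)\le\alpha P(1)+1\quad\Longrightarrow\quad[y,w]\subset[V(0)a-H,\ V(0)a+H].\tag{5}$$

We call this interval the trip's *window*. Arriving on time costs at most $\alpha P(1)$, so a trip within $1$ of its least cost lies in its window.

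**Proposition 1.** *Consider two profiles of the same population, indexed by 1 and 2.*

*(a) For each trip put $\delta=\min\{|w_1-w_2|,\ V(0)|t_1(w_1)-t_2(w_2)|\}$. Then*

$$|t_1(z)-t_2(z)|\le C\int_{\{\max(w_1,w_2)>z\}}\delta,$$

*where the integral is over trips and $C$ depends only on $V$.*

*(b) Suppose each trip's two departure times differ by at most $\delta_0$. After a translation in $z$, the clocks differ uniformly by $O(\delta_0)$. The costs, as functions of departure time, also differ by $O(\delta_0)$.*

The proof is in Appendix A.

### 3.2. Existence and uniqueness

The next statement follows from the standard argument for nonatomic games (Mas-Colell 1984), given in Appendix B.

**Proposition 2.** *An MFE exists. An equilibrium also exists if finitely many classes are confined to prescribed compact intervals of positions.*

**Proposition 3.** *Suppose the total mass $\mu$ satisfies $P(\mu)\le\rho P(0)$. In every profile, arriving on time is optimal for every trip. There is exactly one MFE, and in it almost every trip is on time.*

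See Appendix C for the proof.

### 3.3. Equilibrium calculation

**Proposition 4.** *BATHTUB is in PPAD, and it is solvable in polynomial time if $V(0)/V(1)\le\rho$. In both statements the output can be taken to have $G=O(M_m/\varepsilon)$.*

The proof is in Appendix D.

**Comment.** The order $1/\varepsilon$, which also appears in Ameli et al., cannot be improved. Suppose $V(0)/V(1)<\rho$ and all trips share one desired time. By (4), the cost increases at a rate bounded below as a trip moves away from its on-time position. For each $x$, the $\varepsilon$-optimal departure times then lie in an interval of length $O(\varepsilon)$, so $G=\Omega(1/\varepsilon)$.

## 4. A Demand That Simulates a Circuit

Throughout this section, $V(0)/V(1)>\rho$.

### 4.1. Threshold networks

We use a variant of the threshold games of Papadimitriou and Peng (2021). A *threshold network* has $N$ nodes. Node $i$ has a set $\mathrm{In}(i)$ of one or two other nodes and a threshold $\theta_i\in\{1/3,1/2,2/3\}$. A *solution* is a vector $f\in[0,1]^N$ such that, for every $i$,

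$$\sum_{j\in \mathrm{In}(i)}f_j\ge\theta_i+\tfrac1{10}\ \Rightarrow\ f_i=0,\qquad \sum_{j\in \mathrm{In}(i)}f_j\le\theta_i-\tfrac1{10}\ \Rightarrow\ f_i=1.\tag{6}$$

**Proposition 5.** *Finding a solution of a threshold network is PPAD-hard.*

Appendix E derives this from Deligkas et al. (2022). By taking disjoint copies, we may assume that $N$ exceeds any given constant.

### 4.2. Background traffic

We first lay out a *nominal profile* and then read the desired arrival times from its clock.

Let $I$ and $I'$ be compact intervals, not both single points, with $I$ to the left of $I'$. The *bundle* $\langle I,I'\rangle$ of mass $\mu$ consists of the trips

$$\big[\max I-v|I|,\ \min I'+v|I'|\big),\qquad v\text{ uniform on }[0,1].$$

Its lengths are uniform on an interval of length $|I|+|I'|$. Its congestion is $\mu(U_I-U_{I'})$, where $U_I$ is the distribution function of the uniform law on $I$.

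Define $c_*\in(0,1)$ by $P(c_*)=\rho P(0)$. Fix $b\le1/8$ such that $1/(4b)$ is a positive integer and $1-2b>c_*$. Put $L=H+V(0)\Lambda+2$.

Let $\eta>0$ be a sufficiently small rational constant, and define $h$ by $P(h)=\rho P(\eta)$. We require $P'(\eta)>0$ and $P'(h)>0$. Arbitrarily small such $\eta$ exist, because $\{P'>0\}$ is open and dense and $\eta\mapsto h$ is a local homeomorphism. As $\eta\to0$, we have $h\to c_*$.

The background has two parts.

- The *peak* is $\langle[-\frac12,-b],[b,\frac12]\rangle$ with mass $h-\eta$. Its congestion is $(h-\eta)\tau$, where the trapezoid $\tau$ equals 1 on $[-b,b]$ and 0 outside $[-\frac12,\frac12]$.
- The *floor* consists of the bundles $\langle R_l,R_{l+1}\rangle$ of mass $\eta$, for integers $|l|\le L/b+2$. The intervals $R_l=[lb,lb+b/4]$ are called *ramps*. The congestion of the floor is $\eta$ on $[-L,L]$.

Let $\bar c$ and $\bar t$ be the congestion and the clock of the background. With $Z=[b/2,3b/4]$, define a departure zone $D$, an arrival zone $A$, a slope $\alpha'$ and a point $w_*$ as follows.

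| Case | $D$ | $A$ | $\alpha'$ | $w_*$ |
|---|---|---|---|---|
| $\rho=\alpha/(\alpha-\beta)$ | $Z-3/4$ | $Z$ | $\alpha-\beta$ | $\max A$ |
| otherwise | $Z$ | $Z+3/4$ | $\alpha+\gamma$ | $\min A$ |

No background trip has an end closer than $b/4$ to $D\cup A$. Within that distance of $D$ and of $A$, the function $\bar c$ takes constant values $c_D$ and $c_A$, and

$$\alpha'P(c_A)=\alpha P(c_D).\tag{7}$$

By (4), a commuter who travels from $D$ to $A$ with desired time $\bar t(w_*)$ is indifferent to small shifts. Put $\kappa_A=\alpha'P'(c_A)$, $\kappa_D=\alpha P'(c_D)$ and $\kappa=\kappa_A/\kappa_D$. These are positive constants.

### 4.3. Switches, amplifiers, markers and relays

For a sufficiently large integer constant $k$, set

$$K=N^4,\quad \nu=N^{-3},\quad d=N^{-11},\quad \omega=(2N+2)Kd,\quad \lambda=N^{-k},\quad \sigma=\lambda^3,\quad \varepsilon=\lambda^4.$$

Constants in $O(\cdot)$ depend only on $V,\alpha,\beta,\gamma,b,\eta$. The notation $\tilde O(\cdot)$ also hides a polynomial in $N$ whose degree is independent of $k$. We choose $k$ so that each of the finitely many $\tilde O(\lambda)$ bounds below is negligible against the fixed powers of $1/N$ with which it is compared. We round the mass of the peak to a rational within $\lambda^4$, leaving $\bar c$ and $\bar t$ as defined.

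To *insert the chain* $\langle R,I_1'\rangle,\langle I_1,I_2'\rangle,\dots,\langle I_r,R'\rangle$ with mass $\mu$, we add these bundles with mass $\mu$ each. We also remove mass $\mu$ from every floor bundle between $R$ and $R'$. Here $R$ and $R'$ are the nearest ramps to the left and to the right of the other intervals. The congestion changes by $\mu\sum_l(U_{I_l}-U_{I_l'})$.

**Switches and amplifiers.** Node $i$ has $2K+1$ *active classes*. Each class $g$ has a departure cell $D_g\subset D$, of length $d_g$. With $u_i=\min D+2iKd$, the classes are:

- one *switch*, also indexed by $i$, with cell $[u_i,u_i+d]$;
- $K$ *long amplifiers*, with cell $[u_i,u_i+Kd]$;
- $K$ *short amplifiers*, with cell $[u_i+d,u_i+Kd]$.

Divide $A$ into $3N+1$ equal blocks, named from left to right

$$B_0,\ B_1^-,B_1,B_1^+,\ \dots,\ B_N^-,B_N,B_N^+.$$

Give each class its own arrival cell $A_g=D_g+x_g$. Place the switches' cells in $B_0$. Place the cells of node $i$'s short amplifiers in $B_i^-$ and those of its long amplifiers in $B_i^+$. Keep the cells at distance at least $2\omega$ from each other and from the ends of the blocks. There is room because $K\omega=O(N^{-2})$.

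Class $g$ has mass $\sigma/d_g$, lengths uniform on $[x_g,x_g+\lambda^2]$, and desired time $\bar t(w_*)$. The two ends of $D_g$ are its *stations*. For each station $y$, insert the chain

$$\langle R,\{y\}\rangle,\ \langle\{y\},I\rangle,\ \langle I,R'\rangle,\qquad I=[y+x_g,\ y+x_g+\lambda^2],$$

with mass $\sigma/(2d_g)$. The middle bundle is one half of class $g$. These insertions do not change the congestion.

**Markers.** Let $Y$ be the set of ends of departure cells, and $W$ the set of ends of arrival cells. Put $\varphi_S(z)=(d/4-\operatorname{dist}(z,S))_+$.

The chain $\langle R,\{u'\}\rangle,\langle\{u\},R'\rangle$ raises the congestion on $[u,u')$ if $u<u'$, and lowers it on $[u',u)$ if $u'<u$. Using two such chains for each point of $Y\cup W$, add the step function

$$\lambda^2\big(\varphi_Y'/\kappa_D-\varphi_W'/\kappa_A\big)\tag{8}$$

to the congestion. Round the masses to rationals within $\lambda^4$.

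**Relays.** Let $z_i$ be the midpoint of the switch's cell $A_i$. For each $j\in\mathrm{In}(i)$, insert the chain

$$\langle R,\{z_i\}\rangle,\ \langle\{z_i\},B_j\rangle,\ \langle B_j,R'\rangle$$

with mass $\nu$. These insertions do not change the congestion either.

All chains together have mass $O(N^{-2})$, so the floor masses stay positive. This completes the nominal profile, whose quantities carry a superscript $\circ$.

**Desired times.** Trips outside the active classes are *passive*. A passive trip receives the desired time $t^\circ(w^\circ)+o$. The offset $o$ is zero, except in the middle bundle of a relay into node $i$, where

$$o=P'(c_A)\,\Gamma\sigma\Big(\frac{\theta_i}{|\mathrm{In}(i)|}-\frac12\Big),\qquad \Gamma=\frac{K(K+\kappa)}{(2\kappa+1)K+\kappa^2}=\Theta(K).\tag{9}$$

**Completing the instance.** The contributions to the density of trip lengths are as follows:

- the peak contributes at most $(h-\eta+\lambda^4)/(1-2b)$;
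- bundles with a ramp at one end contribute at most $\eta$ times a constant independent of $\eta$;
- middle relay bundles contribute $O(N^2\nu)=O(1/N)$;
- active classes contribute $\tilde O(\lambda)$.

The sum is below 1 for small $\eta$ and large $N$. Add *filler* classes that bring the density to exactly 1 on $[0,1]$. Give them one constant desired time, so early that their window lies to the left of all other windows and of $[-L-1,L+1]$.

Finally, cut each passive bundle into $1/\varepsilon$ equal ranges of the parameter $v$. Give each piece one rational desired time within $O(\varepsilon)$ of those of its trips, and round $\bar t(w_*)$ likewise. This changes every cost by $O(\varepsilon)$ and does not affect the dynamics.

All real numbers are needed only to inverse polynomial accuracy. They can be obtained from $V$ by bisection, finite differences and quadrature. The instance is thus built in polynomial time, and $T$ is a constant.

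### 4.4. Equilibria of the constructed demand

We analyze the population without filler and with unrounded desired times. Call a profile of this population *admissible* if, for almost every trip:

- a trip outside the switches is $C_0\varepsilon$-optimal;
- a switch trip costs at most $C_0\varepsilon$ more than it would at one of its stations.

The constant $C_0$ absorbs the rounding. In an $\varepsilon$-MFE the filler stays in its window, so by (3) it does not affect the clock in any other window. Every $\varepsilon$-MFE of the instance therefore yields an admissible profile, in which the switches too are $C_0\varepsilon$-optimal.

The following three propositions hold for every admissible profile, provided $\eta$ is small enough and $N$ is large enough.

**Proposition 6.** *Almost every passive trip arrives within $O(\varepsilon)$ of its desired time.*

For an active class $g$, define

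$$\Delta_g=\alpha'\int_{A_g}(p-p^\circ)-\alpha\int_{D_g}(p-p^\circ).$$

**Proposition 7.** *Almost every active trip departs within distance $\tilde O(\lambda)$ of one of its stations. Moreover, there is $\varepsilon'=\tilde O(\lambda^4)$ with the following property. If $\Delta_g>\varepsilon'$, every $C_0\varepsilon$-optimal position for a trip of class $g$ is within $\tilde O(\lambda)$ of the earlier station. If $\Delta_g<-\varepsilon'$, the same holds for the later station.*

Let $f_g$ be the share of class $g$ that departs near its later station.

**Proposition 8.** *There is a positive number $Q=\Theta(N)$ such that every switch $i$ satisfies*

$$\Delta_i=Q\sigma\Big(\sum_{j\in\mathrm{In}(i)}f_j-\theta_i\Big)+O(\sigma).$$

These are proved in Appendices F, G and H. Together they force the switch shares of an $\varepsilon$-MFE to satisfy (6). Appendix I completes the proof of Theorem 1.

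## 5. Conclusion

Under Assumption 1, the existence theorem of Ameli et al. can be strengthened to uniqueness for all demands exactly when $V(0)/V(1)\le\rho$. Unless PPAD is solvable in polynomial time, the same inequality decides whether an algorithm polynomial in the input size, the horizon and $1/\varepsilon$ exists. Above the threshold, heterogeneous desired arrival times make the problem hard even with one reservoir, common preferences and uniform trip lengths.

This is a worst-case result. It uses many distinct desired times and an inverse polynomial tolerance, so it is compatible with the good performance reported for Lyon with seven desired times. Two questions remain. The first is the complexity for a bounded number of desired times. The second is whether random perturbations of the desired times make the problem easier.

## References

Akamatsu T, Wada K, Iryo T, Hayashi S (2021) A new look at departure time choice equilibrium models with heterogeneous users. *Transportation Research Part B* 148. arXiv:2009.11037.

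Ameli M, Shirani Faradonbeh MS, Lebacque JP, Abouee-Mehrizi H, Leclercq L (2021) Departure time choice models in urban transportation systems based on mean field games. arXiv:2101.02238.

Arnott R, Kokoza A, Naji M (2016) Equilibrium traffic dynamics in a bathtub model: A special case. *Economics of Transportation* 7–8.

Bar-Gera H, Boyles SD, Ravner L (2026) Departure time choice with parametric heterogeneity: Equilibrium and instability. arXiv:2604.13831.

Chen X, Deng X, Teng SH (2009) Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM* 56(3).

Daskalakis C, Goldberg PW, Papadimitriou CH (2009) The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39(1).

Deligkas A, Fearnley J, Hollender A, Melissourgos T (2022) Pure-Circuit: Strong inapproximability for PPAD. *Proc. FOCS*. arXiv:2209.15149.

Etessami K, Yannakakis M (2010) On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6).

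Fosgerau M (2015) Congestion in the bathtub. *Economics of Transportation* 4(4).

Iryo T (2019) Instability of departure time choice problem: A case with replicator dynamics. *Transportation Research Part B* 126.

Jin WL (2020) Generalized bathtub model of network trip flows. *Transportation Research Part B* 136.

Lamotte R, Geroliminis N (2018) The morning commute in urban areas with heterogeneous trip lengths. *Transportation Research Part B* 117.

Mas-Colell A (1984) On a theorem of Schmeidler. *Journal of Mathematical Economics* 13(3).

Papadimitriou CH, Peng B (2021) Public goods games in directed networks. *Proc. ACM EC*.

Yardim B, Goldman A, He N (2024) When is mean-field reinforcement learning tractable and relevant? *Proc. AAMAS*. arXiv:2402.05757.

## Appendix A. Proof of Proposition 1

(a) Put $e=t_1-t_2$ and $\bar w=\max(w_1,w_2)$. The two intervals occupied by a trip differ on a set of measure at most $2|w_1-w_2|$, which lies to the left of $\bar w$. Hence

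$$|e(z)|\le2\Lambda\int_{\{\bar w>z\}}|w_1-w_2|.$$

If $w_1\ge w_2$, then

$$P(0)(w_1-w_2)\le t_2(w_1)-t_2(w_2)\le|e(\bar w)|+|t_1(w_1)-t_2(w_2)|.$$

The other case is symmetric. Thus $|w_1-w_2|\le\delta+V(0)|e(\bar w)|$, and

$$|e(z)|\le g(z)+2\Lambda V(0)\int_{\{\bar w>z\}}|e(\bar w)|,\qquad g(z)=2\Lambda\int_{\{\bar w>z\}}\delta.$$

The function $g$ is nonincreasing and $e$ is bounded. The $n$-tuples of trips whose values of $\bar w$ strictly increase have product mass at most $1/n!$. Iterating the inequality gives $|e(z)|\le\exp(2\Lambda V(0))\,g(z)$.

(b) Far to the left, both clocks are affine with slope $P(0)$. Translate one profile together with its clock so that the clocks coincide there. The proof of (a) uses the normalization (3) only to make the clocks coincide far to the right. It therefore applies after reversing both distance and time, which exchanges arrivals and departures. So the clocks differ by $O(\delta_0)$.

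The clocks are uniformly bi-Lipschitz. Hence the arrival times $t(t^{-1}(t_d)+x)$, and with them the costs, also differ by $O(\delta_0)$. ∎

## Appendix B. Proof of Proposition 2

Restrict the unconfined trips to one compact interval containing all windows. By (5), this removes no optimal position. The joint laws of type and permitted position with the given type marginal form a convex, weakly compact set.

Under weak convergence, the distribution functions of $y$ and $w$ converge almost everywhere. Their difference $c$ then converges in $L^1$. So the clocks and the costs converge uniformly.

Map each law to the set of laws concentrated on its best responses. This set is convex. It is nonempty, since we may select the smallest minimizer for each type. Membership means that the integral of $J-\min J$ vanishes, so uniform convergence of costs gives a closed graph. The Kakutani–Fan–Glicksberg theorem provides a fixed point. ∎

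## Appendix C. Proof of Proposition 3

We have $P(0)\le p\le\rho P(0)$. By (4),

$$J'(y)\le-\alpha\big(p(y)-P(0)\big)\le0\quad\text{when early},$$

$$J'(y)\ge(\alpha+\gamma)\big(p(y+x)-P(0)\big)\ge0\quad\text{when late}.$$

So arriving on time is optimal.

For almost every trip, $x>0$ and $(y,w)$ belongs to the support of the profile. Then $c>0$ on $(y,w)$. If such a trip is early, the first derivative bound is strictly negative just to the right of $y$. If it is late, the second is strictly positive just to the left of $y$. In either case the trip can lower its cost.

Hence almost every trip is on time in every MFE. For two such profiles, $\delta=0$ in Proposition 1(a). Their clocks therefore agree, and so do their positions $y=t^{-1}(a)-x$. Existence follows from Proposition 2. ∎

## Appendix D. Proof of Proposition 4

**A finite game.** Let $\delta$ be a small rational constant multiple of $\varepsilon$. Restrict positions to the grid $\delta\mathbb Z$, within an interval of length $O(T)$ that contains all windows with a margin. Round lengths up to the grid, which leaves polynomially many types. Replace $P$ by a rational, piecewise linear approximation with error at most $\delta/T$ and bounded slopes.

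Let $\xi$ list the share of each type at each position. The approximate clock $\hat t$ and the cost vector $\hat J(\xi)$ are computable exactly in polynomial time. They are Lipschitz in $\xi$ with a polynomial constant.

Rounding the lengths changes $c$ by at most $\delta$ in $L^1$. So $\hat t$ and $\hat J$ are within $O(\delta)$ of the true clock and costs for the same positions. True costs are Lipschitz in $y$. Therefore, if every position in use is $O(\delta)$-optimal in the finite game, the profile is an $O(\delta)$-MFE.

**The output.** Given an $O(\delta)$-MFE on the grid, let the trips at position $y$ depart uniformly during $[\hat t(y),\hat t(y)+\delta]$. This schedule has the required format, and $G\le M_m/\delta$. By Proposition 1(b) it is still an $O(\delta)$-MFE, and hence an $\varepsilon$-MFE.

**Below the threshold.** Sweep the grid from right to left. At a grid point $z$, the value $\hat t(z)$ depends only on trips with $w>z$, and these have already been placed. Assign $w=z$ to every unplaced type with $a\ge\hat t(z)$. Every trip then arrives within $O(\delta)$ of its desired time. By Proposition 3, it is $O(\delta)$-optimal.

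**Membership in PPAD.** Let $\Pi$ be Euclidean projection onto the product of simplices, and put $\Phi(\xi)=\Pi(\xi-\hat J(\xi))$. For polynomial-time computable, polynomially continuous self-maps of a polytope, finding $\xi$ with $\|\Phi(\xi)-\xi\|_\infty\le\delta'$ is in PPAD (Etessami and Yannakakis 2010, Proposition 2.2).

For each type, $\Phi(\xi)_l=(\xi_l-\hat J_l(\xi)-u)_+$ for some scalar $u$. So every position used by $\Phi(\xi)$ is $2\delta'$-optimal for $\hat J(\xi)$. For a small inverse polynomial $\delta'$, it is also $\delta$-optimal for $\hat J(\Phi(\xi))$. ∎

## Appendix E. Proof of Proposition 5

In the Pure-Circuit problem, nodes take values in $\{0,1,\bot\}$ and each node is the output of exactly one gate. The three nodes of a gate are distinct. There are two kinds of gate.

- A NOR gate has two inputs. It must output 1 if both are 0, and 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

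Finding an assignment that satisfies all gates is PPAD-complete (Deligkas et al. 2022, Theorem 2.1).

Give each NOR output its two inputs and the threshold $1/2$. For a PURIFY gate with input $j$, create two auxiliary nodes with input $j$ and thresholds $1/3$ and $2/3$. Feed each auxiliary node into one of the gate's outputs, with threshold $1/2$. Read values in $(0,1)$ as $\bot$.

By (6), the NOR gates are satisfied, and a PURIFY input in $\{0,1\}$ is copied to both outputs. Any value $f_j$ is at distance at least $1/6$ from one of $1/3$ and $2/3$. So at least one auxiliary node, and hence at least one output, lies in $\{0,1\}$. ∎

## Appendix F. Proof of Proposition 6

Let $t^*$ be the clock of the congestion $c_*\tau$. For large $N$, the mass outside the peak is at most $C_1\eta$, with $C_1$ independent of $\eta$.

**Step 1: the peak stays in place.** Fix $\zeta>0$. We claim that for small $\eta$ and $N\ge N_0(\eta)$, every admissible profile satisfies

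$$\|c-c_*\tau\|_\infty\le\zeta,\qquad\|t-t^*\|_\infty\le\zeta,\qquad\|t^\circ-t^*\|_\infty\le\zeta.\tag{10}$$

Otherwise there are counterexamples with $\eta\to0$, and with $N$ growing so fast that the mass bound holds and $C_0\varepsilon\to0$. The effect of the trips outside the peak on the congestion and the clocks vanishes uniformly. In particular, $t^\circ\to t^*$.

By (5), the trips of the peak stay in a bounded set, so their laws converge weakly along a subsequence. As in Appendix B, the clocks and costs converge uniformly. The limit is therefore an exact equilibrium of a population of mass $c_*$, with lengths uniform on $[2b,1]$ and desired times $t^*(x/2)$.

The profile $y=-x/2$ puts this population on time. By Proposition 3 it is the only equilibrium, so it is the limit. Its distribution functions of $y$ and $w$ are continuous. Convergence to them is therefore uniform, and $c\to c_*\tau$ uniformly. This contradiction proves (10).

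**Step 2: passive trips strictly prefer to be on time.** A trip of the peak has $\tau(y^\circ)=\tau(w^\circ)$. Every other passive trip has length at most $5b/4$, so

$$|\tau(y^\circ)-\tau(w^\circ)|\le\frac{5b/4}{1/2-b}<\frac12.$$

Choose $r>0$, depending only on $b$, such that $|\tau(y)-\tau(y+x)|\le3/4$ whenever $|y-y^\circ|\le r$. For these $y$, the ratio $P(c_*\tau(y+x))/P(c_*\tau(y))$ lies in a fixed compact subset of $(1/\rho,\rho)$. For every $y$, it lies in $[1/\rho,\rho]$.

Let $y^\sharp$ be the trip's on-time position. By (10) and $o=O(K\sigma)$, we have $|y^\sharp-y^\circ|\le r/2$ for small $\zeta$ and large $N$.

Now move away from $y^\sharp$ in either direction. By (4) and (10), the cost rises at a rate of at least some $\chi>0$ over the first distance $r/2$. After that it can fall at a rate of at most $C\zeta$. The constants $\chi$ and $C$ are independent of $\eta$.

Choose $\zeta$ so small that $2HC\zeta\le\chi r/4$. Then, throughout the window,

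$$J(y)-J(y^\sharp)\ge\chi\min\{|y-y^\sharp|,\ r/4\}.$$

A $C_0\varepsilon$-optimal position is therefore within $O(\varepsilon)$ of $y^\sharp$. ∎

## Appendix G. Proof of Proposition 7

Put $e=t-t^\circ$.

**Step 1: a first bound on $e$.** Apply Proposition 1(a) to the given profile and the nominal profile. By Proposition 6, passive trips have $\delta=O(\varepsilon+|o|)$. Active trips have bounded cost and hence bounded position, so they have $\delta=O(1)$. Their total mass is $\tilde O(\sigma)$. Thus $\|e\|_\infty=\tilde O(\lambda^3)$.

A passive trip satisfies

$$t(w)-t(w^\circ)=o-e(w^\circ)+O(\varepsilon),\tag{11}$$

so it is displaced by $\tilde O(\lambda^3)$.

**Step 2: the nominal cost.** By (8) and Taylor's formula,

$$t^\circ=\bar t+\lambda^2(\varphi_Y/\alpha-\varphi_W/\alpha')+O(\lambda^4).$$

Fix a trip of class $g$. Let $\bar J$ and $J^\circ$ be its costs under the clocks $\bar t$ and $t^\circ$. Its window lies in $[-L,L]$, and we consider only positions for which the trip lies in that interval.

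On $[-L,L]$ the background pace lies in $[P(\eta),\rho P(\eta)]$. By (4), $\bar J$ is minimized on time, with a value $\bar J_0\le\alpha P(1)$. The on-time position is within $b/4$ of both stations, so by (7) both stations also attain $\bar J_0$.

The function $u\mapsto\alpha u+\beta(a-u)_++\gamma(u-a)_+$ is increasing. The support of $\varphi_W$ lies in $A$, at distance at least $\omega$ from $w_*$. So this function has slope $\alpha'$ at the arrival times corresponding to that support, under each of the clocks $\bar t$, $t^\circ$ and $t$. It follows that

$$J^\circ(y)\ge\bar J_0-\lambda^2\big(\varphi_Y(y)+\varphi_W(y+x_g)\big)-O(\lambda^4),$$

with equality up to $O(\lambda^4)$ at the stations. Here we used $|x-x_g|\le\lambda^2$.

Suppose $\varphi_Y(y)$ and $\varphi_W(y+x_g)$ are both positive. The set $Y$ has diameter less than $\omega$, and arrival cells are at least $2\omega$ apart. So the point of $W$ near $y+x_g$ is an end of $A_g$, and the two terms sum to $d/2-2\operatorname{dist}(y,\partial D_g)$. Otherwise their sum is at most $d/4$. With $J_*=\bar J_0-\lambda^2d/2$, we obtain

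$$J^\circ(y)\ge J_*+\lambda^2\min\{\operatorname{dist}(y,\partial D_g),\ d/4\}-O(\lambda^4).\tag{12}$$

At both stations, $J^\circ=J_*+O(\lambda^4)$.

**Step 3: localization.** By Step 1, $|J-J^\circ|=\tilde O(\lambda^3)$. Consider a position that costs at most $C_0\varepsilon$ more than a station. It costs less than $\alpha P(1)+1$, so it lies in the window. By (12), it is within $\tilde O(\lambda)$ of a station. This proves the first assertion.

**Step 4: the congestion.** Put $s_g=\sigma(f_g-\frac12)$. Moving a trip of length $x_g$ from its earlier to its later station changes its indicator function by $\mathbf 1_{A_g}-\mathbf 1_{D_g}$. Hence, on $D\cup A$,

$$c-c^\circ=\sum_g\frac{s_g}{d_g}\big(\mathbf 1_{A_g}-\mathbf 1_{D_g}\big)+q+\psi,\qquad\|\psi\|_1=\tilde O(\lambda^4).\tag{13}$$

Here $q$ is the change caused by the relay bundles. It is supported within $\tilde O(\lambda^3)$ of the points $z_i$ and the blocks $B_j$.

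The remainder $\psi$ has two sources. Active trips have mass $\tilde O(\lambda^3)$, and their ends are within $\tilde O(\lambda)$ of ends of their cells. The passive trips outside the relays that have an end in $D\cup A$ have mass $\tilde O(\lambda^2)$ and are displaced by $\tilde O(\lambda^3)$. The peak and the floor do not contribute, since their ends stay outside $D\cup A$.

**Step 5: comparing the stations.** The function $q$ vanishes within $d/4$ of $Y\cup W$. By (13), $e$ varies by $\tilde O(\lambda^4)$ over each $\tilde O(\lambda)$-neighborhood of a point of $Y\cup W$. Near the stations,

$$J(y)-J^\circ(y)=\alpha'e(y+x)-\alpha e(y).$$

Together with Step 2, this has two consequences. First, a position within $\tilde O(\lambda)$ of a station costs at least as much as that station, up to $\tilde O(\lambda^4)$. Second, the cost at the later station minus the cost at the earlier station is $\Delta_g+\tilde O(\lambda^4)$. These facts and Step 3 give the second assertion. ∎

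## Appendix H. Proof of Proposition 8

**Step 1: the amplifiers.** On $D$ and on the amplifiers' arrival cells, $q=0$. There, $c$ and $c^\circ$ are within $\tilde O(\lambda^2)$ of $c_D$ or $c_A$, respectively. Linearizing $P$ in (13) gives, for an amplifier $g$ of node $i$,

$$\Delta_g=\kappa_As_g+\kappa_D\sum_{g'}|D_g\cap D_{g'}|\frac{s_{g'}}{d_{g'}}+\tilde O(\lambda^4),\tag{14}$$

where $g'$ runs over the classes of node $i$.

Hold the switch value $s_i$ fixed. The main terms of (14) vanish if all long amplifiers take a value $s^+$ and all short amplifiers take a value $s^-$, with

$$(K+\kappa)s^++Ks^-=-s_i,\qquad (K-1)s^++(K+\kappa)s^-=0.$$

The solution is

$$s^+=-\frac{(K+\kappa)s_i}{(2\kappa+1)K+\kappa^2},\qquad s^-=\frac{(K-1)s_i}{(2\kappa+1)K+\kappa^2}.$$

It satisfies

$$|s^\pm|\le|s_i|\le\sigma/2,\qquad Ks^+=-\Gamma s_i,\qquad|Ks^++Ks^-|\le|s_i|.\tag{15}$$

Let $s_g^*$ denote these values, and put $\xi_g=(s_g-s_g^*)/d_g$. By Proposition 7, $\Delta_g>\varepsilon'$ forces $s_g=-\sigma/2$, and hence $\xi_g\le0$. Likewise, $\Delta_g<-\varepsilon'$ forces $\xi_g\ge0$. In all cases, $\Delta_g\xi_g\le\varepsilon'|\xi_g|$.

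Sum over the amplifiers of node $i$ and use (14). The matrix $(|D_g\cap D_{g'}|)$ is a Gram matrix, so it is positive semidefinite. We get

$$\kappa_Ad\,\|\xi\|_2^2\le\tilde O(\lambda^4)\|\xi\|_1.$$

Therefore $s_g=s_g^*+\tilde O(\lambda^4)$.

**Step 2: the clock in $A$.** An active trip has $|w-w^\circ|\le2d_g$, so each active class contributes at most $2\sigma$ to $\int\delta$. Proposition 1(a) now gives $\|e\|_\infty=O(NK\sigma)$.

By (11), relay trips are displaced by $O(NK\sigma)$. Their mass is $O(N\nu)$, so $\|q\|_1=O(K\sigma/N)$.

Every trip with $\max(w,w^\circ)>\max A$ is passive and has zero offset. So Proposition 1(a) also gives $e(\max A)=O(\varepsilon)$.

On $A$, both $c$ and $c^\circ$ are within $O(N^{-2})$ of $c_A$, and $\|c-c^\circ\|_{L^1(A)}=O(NK\sigma)$. Linearizing $P$ on $A$ therefore causes an error of $O(K\sigma/N)$ in $L^1$. For $z\in A$, equation (13) yields

$$e(z)=-P'(c_A)\sum_gs_g\frac{|A_g\cap[z,\infty)|}{d_g}+O(K\sigma/N).$$

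By (15), the values $s_g$ of all amplifiers of one node sum to $O(\sigma)$. Each switch also contributes $O(\sigma)$. The cells to the right of $B_j$ are those of the long amplifiers of node $j$ and of all amplifiers of later nodes. Since $N\sigma\le K\sigma/N$, we conclude that

$$e=O(K\sigma/N)\ \text{ on }B_0,\qquad e=P'(c_A)\Gamma\sigma\big(f_j-\tfrac12\big)+O(K\sigma/N)\ \text{ on }B_j.\tag{16}$$

**Step 3: the relays.** The pace on $A$ is $P(c_A)(1+O(N^{-2}))$. Consider the relay from $j$ into $i$. By (11) and (16), the arrivals of its first bundle move from $z_i$ by $O(K\sigma/N)$. By (9), (11) and (16), each trip of its middle bundle moves by

$$-V(c_A)P'(c_A)\Gamma\sigma\Big(f_j-\frac{\theta_i}{|\mathrm{In}(i)|}\Big)+O(K\sigma/N).$$

The departures of these trips move from $z_i$ by the same amount and remain in $A_i$. Delaying a departure inside $A_i$ lowers $\int_{A_i}c$ by the displacement times the mass. No other relay has an end in $A_i$. Since $\nu K=N$, summing over $j$ gives

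$$\int_{A_i}q=\nu V(c_A)P'(c_A)\Gamma\sigma\Big(\sum_{j\in\mathrm{In}(i)}f_j-\theta_i\Big)+O(\sigma),\qquad\|q\|_{L^1(A_i)}=O(N\sigma).$$

**Step 4: the switch.** By (13) and Step 1,

$$\int_{A_i}(c-c^\circ)=s_i+\int_{A_i}q+\tilde O(\lambda^4),\qquad\int_{D_i}(c-c^\circ)=-s_i-s^++\tilde O(\lambda^4).$$

Linearizing $P$ on these two cells causes an error of $O(N^{-2}\cdot N\sigma)$. Hence $\Delta_i=\kappa_A\int_{A_i}q+O(\sigma)$. The proposition follows with

$$Q=\kappa_AV(c_A)P'(c_A)\,\nu\Gamma=\Theta(N).\qquad∎$$

## Appendix I. Proof of Theorem 1

**(i)** This is contained in Propositions 3 and 4.

**(ii)** Membership is Proposition 4. For hardness, take a threshold network, build the instance of Section 4, and consider any $\varepsilon$-MFE of it.

Suppose $\sum_{j\in\mathrm{In}(i)}f_j\ge\theta_i+1/10$. For large $N$, Proposition 8 gives $\Delta_i>\sigma>\varepsilon'$, and Proposition 7 gives $f_i=0$. The other implication in (6) is symmetric. So the switch shares solve the network.

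These shares can be read from the output in polynomial time. Indeed, $f_i$ is the share of class $i$ that departs after time $t^\circ(u_i+d/2)$. The departures of that class stay at distance $\Omega(d)$ from this time, so an approximation of it suffices. Proposition 5 completes the reduction.

**(iii)** Take $N=2n$, first increasing $n$ to a sufficiently large constant if necessary. Use a network of $n$ disjoint pairs, in which each node has its partner as its only input and has threshold $1/2$. Let $f^*$ be any of the $2^n$ binary vectors with exactly one 1 in each pair.

Confine switch $i$ to the closed $d/4$-neighborhood of its earlier station if $f_i^*=0$, and of its later station if $f_i^*=1$. By Proposition 2, the confined game for the constructed instance has an exact equilibrium. It yields an admissible profile, because the prescribed station is available to each switch trip. Its switch shares are $f^*$.

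By Proposition 8, $\Delta_i>\varepsilon'$ when $f_i^*=0$, and $\Delta_i<-\varepsilon'$ when $f_i^*=1$. By Proposition 7, every unconfined best response of a switch trip then lies inside its confinement. The equilibrium is therefore an MFE of the unconfined game.

By (16), the sign of $e$ on $B_j$ determines $f_j^*$. So different vectors $f^*$ give different clocks. A speed profile determines its clock under the normalization (3), and hence the $2^n$ speed profiles are distinct. ∎
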